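# Convex Envelopes of Odd Powers from the Slope of a Chord

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liberti and Pantelides determined the convex and concave envelopes of $x^{2k+1}$, for integers $k\geqslant 1$, on an interval $[a,b]$ with $a<0<b$. This paper gives a short, self-contained proof of their theorem. Up to scaling, the slope of a chord drawn from the left endpoint is a geometric sum, and the polynomial whose root defines the envelopes is the derivative of that sum. A single sign computation therefore shows both that the root is unique and that the proposed underestimator lies below the curve. We also recover their bounds on the root and the differentiability of the envelopes.

**Key words:** Convex envelope, Odd degree, Monomial, Chord slope, Global optimization

## 1. Introduction

Branch-and-Bound algorithms for nonconvex optimization obtain their bounds by replacing nonconvex terms with convex relaxations (McCormick, 1976). The best relaxation of a single term is given by its convex and concave envelopes. For an odd power $x^{2k+1}$ whose argument can take either sign, Liberti and Pantelides (2003) expressed these envelopes through one constant $r_k$, which does not depend on the range of $x$. Their Theorem 4.3 shows that this constant is well defined, and their Theorem 5.1 that the resulting relaxation cannot be improved.

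The general shape of such envelopes is well known. For a function with one concave and one convex piece, each envelope consists of at most one segment and one arc of the curve; see Udell and Boyd (2016, Section 4) and Carrasco and Muñoz (2024). Li et al. (2026) construct the envelopes of arbitrary univariate polynomials. The usual way to justify the segment is to treat the convex and concave pieces separately. For odd powers, the equation for its endpoint must then be analysed as well.

In this article, we carry out both tasks at once by following the slope of a chord with fixed left endpoint. That slope falls and then rises, and the envelope can be read off from this fact. The proof uses only elementary calculus and assumes none of the results cited above. Section 7 compares it with earlier arguments and identifies the ideas taken from them.

## 2. Statement of the problem

Fix an integer $k\geqslant1$ and real numbers $a<0<b$, and write $f(x)=x^{2k+1}$. The *convex envelope* of $f$ on $[a,b]$ is its greatest convex underestimator there, and the *concave envelope* is its least concave overestimator. We seek formulae $l_k$ and $u_k$ for these two functions. We also want to show that the relaxation

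$$l_k(x)\leqslant z\leqslant u_k(x),\qquad a\leqslant x\leqslant b \tag{1}$$

of $z=f(x)$ is the tightest possible, that is, that (1) describes the convex hull of the graph of $f$ over $[a,b]$.

## 3. The slope equations

Consider the geometric sum and its derivative:

$$G(t)=1+t+\dots+t^{2k},\qquad Q(t)=G'(t)=1+2t+\dots+2k\,t^{2k-1}.$$

Here $Q$ is the polynomial denoted by $Q^k$ in Liberti and Pantelides (2003). Putting $t=x/a$ in $t^{2k+1}-1=(t-1)G(t)$ gives

$$f(x)=f(a)+(x-a)S(x),\qquad\text{where } S(x)=a^{2k}G(x/a). \tag{2}$$

Thus, for $x>a$, $S(x)$ is the slope of the chord of $f$ over $[a,x]$. The quotient rule, applied to $G(t)=(1-t^{2k+1})/(1-t)$, gives

$$(1-t)^2Q(t)=1-t^{2k}(2k+1-2kt). \tag{3}$$

## 4. The root of $Q$ and its uniqueness

LEMMA 4.1. *There is a number $r_k<0$ such that $Q(t)$ has the sign of $t-r_k$ for all real $t$. In particular, $r_k$ is the only real root of $Q$.*

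*Proof.* For $t\geqslant0$ we have $Q(t)\geqslant1$. For $s\geqslant0$, equation (3) shows that $Q(-s)$ has the sign of $1-h(s)$, where

$$h(s)=s^{2k}(2k+1+2ks).$$

On $[0,\infty)$, $h$ increases strictly and continuously from $0$ to $\infty$. Take $-r_k$ to be the point where $h=1$. □

### 4.1. BOUNDS ON THE ROOT

The following bounds complete Theorem 4.3 of Liberti and Pantelides (2003). They are not needed for the envelopes.

PROPOSITION 4.2. *The root satisfies $-1+\frac1{2k}\leqslant r_k\leqslant-\frac12$.*

*Proof.* Bernoulli's inequality gives $4^k\geqslant1+3k$ and $(1-\frac1{2k})^k\geqslant\frac12$. Hence

$$h\left(\tfrac12\right)=\frac{1+3k}{4^k}\leqslant1\leqslant k\leqslant 4k\left(1-\tfrac1{2k}\right)^{2k}=h\left(1-\tfrac1{2k}\right).$$

Since $h$ is strictly increasing and $h(-r_k)=1$, the bounds follow. □

## 5. The convex and concave envelopes

Set

$$c=r_ka>0,\qquad d=r_kb<0,\qquad R_k=G(r_k)=\frac{r_k^{2k+1}-1}{r_k-1}.$$

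The functions of Liberti and Pantelides are defined as follows.

– If $c<b$, then

$$l_k(x)=\begin{cases}a^{2k+1}\left(1+R_k\left(\frac xa-1\right)\right)&\text{if }x<c,\\ x^{2k+1}&\text{if }x\geqslant c.\end{cases} \tag{4}$$

– If $d>a$, then

$$u_k(x)=\begin{cases}x^{2k+1}&\text{if }x\leqslant d,\\ b^{2k+1}\left(1+R_k\left(\frac xb-1\right)\right)&\text{if }x>d.\end{cases} \tag{5}$$

– If $c\geqslant b$ (respectively, $d\leqslant a$), then $l_k(x)$ (respectively, $u_k(x)$) is the secant

$$a^{2k+1}+\frac{b^{2k+1}-a^{2k+1}}{b-a}(x-a). \tag{6}$$

THEOREM 5.1 (Liberti and Pantelides). *Let $k\geqslant1$ be an integer and let $a<0<b$. Then $l_k$ and $u_k$ are the convex and concave envelopes of $x^{2k+1}$ on $[a,b]$. Both are continuously differentiable, and (1) describes the convex hull of the graph.*

*Proof.* Since $a<0$, Lemma 4.1 shows that $S'(x)=a^{2k-1}Q(x/a)$ has the sign of $x-c$. So, for $x\in[a,b]$, the minimum of $S$ on $[x,b]$ is attained at the point nearest to $c$. This gives

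$$l_k(x)=f(a)+(x-a)\min_{x\leqslant y\leqslant b}S(y), \tag{7}$$

because, by (2), the nearest points $y=c$, $y=x$ and $y=b$ yield the two lines of (4) and the secant (6), respectively.

*Underestimation.* Taking $y=x$ in (7) gives $l_k(x)\leqslant f(x)$, by (2).

*Convexity and differentiability.* If $c\geqslant b$, then $l_k$ is affine. Otherwise, differentiating (2) and using $S'(c)=0$ gives $f'(c)=S(c)$. The two pieces of (4) thus have the same value and slope at $c$, and

$$l_k'(x)=(2k+1)\max\{x,c\}^{2k}.$$

This derivative is continuous, and it is nondecreasing because $c>0$.

*Tightness.* By (7), the point $(x,l_k(x))$ lies on the chord of $f$ over $[a,y]$, where $y\in[x,b]$ is the minimizer. It therefore belongs to every convex set containing the graph. In particular, it belongs to the epigraph of every convex underestimator $g$, so $g(x)\leqslant l_k(x)$. Hence $l_k$ is the convex envelope.

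Finally, let $\tilde l_k$ be the convex envelope on $[-b,-a]$, for which $c$ becomes $-d$. Formulae (4)–(6) give $u_k(x)=-\tilde l_k(-x)$. As $f$ is odd, $u_k$ is the concave envelope, it is continuously differentiable, and $(x,u_k(x))$ also lies on a chord. The set (1) is therefore convex and contains the graph, and both ends of each of its vertical sections lie in the convex hull of the graph. So it equals that hull. □

## 6. Linear relaxation

The linear relaxation in Table 2 of Liberti and Pantelides (2003) consists of the constraints

$$l_k(e)+l_k'(e)(x-e)\leqslant z\leqslant u_k(e)+u_k'(e)(x-e),\qquad e\in\{a,b\}.$$

Its validity follows from Theorem 5.1, since the convex function $l_k$ lies above its tangents and the concave function $u_k$ lies below its tangents.

## 7. Comparison to other proofs

### 7.1. THE ORIGINAL PROOF

Liberti and Pantelides (2003) reach $Q$ by factorizing a tangency polynomial, by induction on $k$. They confine its real roots using a preliminary proposition and a second induction. They then prove uniqueness from the monotonicity of the right-hand side of (3) on $[-1,0]$. Convexity at $c$ is checked by comparing segments in a small neighbourhood. The inequality $l_k\leqslant f$ is taken from the geometric construction, without a separate verification.

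We keep two of their ideas: that monotonicity, and the use of chords to prove tightness. Recognizing $Q$ as $G'$ reduces the factorization to the quotient rule. Applying the monotonicity on the whole negative half-line removes the preliminary proposition and the second induction. Formula (7) then supplies the inequality $l_k\leqslant f$ by a substitution.

### 7.2. SPLITTING AT THE INFLECTION POINT

The shortest alternative known to us is the standard argument for functions with one inflection point. A general version of its validity step appears in Li et al. (2026, Lemma 4 and Corollary 5). Specialized to $x^{2k+1}$, it runs as follows.

1. Show that the tangency equation has a unique positive solution $c$, and that $c=r_ka$.
2. Use convexity to place the tangent at $c$ below $f$ on $[0,b]$.
3. Use concavity, with the inequalities at $a$ and $0$, to do the same on $[a,0]$.
4. If $c>b$, show that the secant has slope at least $f'(b)$, and apply the reasoning of steps 2 and 3 to the secant.
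5. Check convexity and tightness.

Step 1 already requires a computation such as Lemma 4.1, but uses only the location of the zero of $Q$. Our proof also uses the sign of $Q$, which the same computation provides. Steps 2–4 are then replaced by the choice $y=x$ in (7), which covers the tangent and the secant together. The standard argument does have the advantage of applying to functions for which no explicit slope formula is available.

### 7.3. CHORD SLOPES AND GEOMETRIC SUMS

Selecting an edge of a convex hull by its extreme slope is the classical gift-wrapping idea (Jarvis, 1973). Rodriguez (n.d.) shows that the ratio of an S-shaped function to its argument is quasi-concave, which is a statement of the same kind as our description of $S$. Hendrickson and Leibovici (2021) study the minimum of $G$ and prove that its minimizer is unique and lies in $[-1,-1/2]$. We claim no novelty for these ingredients. The contribution here is to combine them, through (2) and (7), into a proof of Theorem 5.1.

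## 8. Conclusion

The constants $r_k$ and $R_k$ of Liberti and Pantelides are the minimizer and the minimum of $1+t+\dots+t^{2k}$. This sum is the rescaled slope of a chord of $x^{2k+1}$. Consequently, for $a<0<b$, the computation that defines $r_k$ also yields the single formula (7) for the convex envelope, from which its validity and tightness are immediate.

## References

Carrasco, P. and Muñoz, G. (2024), Tightening convex relaxations of trained neural networks: a unified approach for convex and S-shaped activations, arXiv:2410.23362.

Hendrickson, A. and Leibovici, C. F. (2021), Exact and approximate solutions to the minimum of $1+x+\cdots+x^{2n}$, arXiv:2105.00135.

Jarvis, R. A. (1973), On the identification of the convex hull of a finite set of points in the plane, *Information Processing Letters* 2(1), 18–21.

Li, O., Ovalle, D., Poczos, B., Laird, C. D., Grossmann, I. E. and Peña, J. (2026), Efficient convexification of Kolmogorov-Arnold networks with polynomial functional forms via a continuous Graham scan approach, arXiv:2604.03871.

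Liberti, L. and Pantelides, C. C. (2003), Convex envelopes of monomials of odd degree, *Journal of Global Optimization* 25(2), 157–168.

McCormick, G. P. (1976), Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems, *Mathematical Programming* 10, 147–175.

Rodriguez, V. (n.d.), Maximizing the ratio of a generalized sigmoid to its argument, https://ti.rwth-aachen.de/~rodriguez/papers/s_on_x_abs.html.

Udell, M. and Boyd, S. (2016), Bounding duality gap for separable problems with linear constraints, *Computational Optimization and Applications* 64(2), 355–378. Section numbering as in arXiv:1410.4158.
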